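# Minimax Regulation of Greed Over Time in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A store with seasonal traffic loses little by testing a bad price on a quiet day and much by testing it on a busy one. Tracà, Rudin and Yan modelled this as a stochastic bandit whose reward in round $t$ is scaled by a known multiplier $G(t)$, and they bounded the regret of several policies from above. We determine the minimax regret of their model for every nonnegative multiplier, horizon, number of arms and lower bound $\Delta$ on the gaps, up to universal constant factors in the regret and in $\Delta$. It is attained by a policy that explores when $G(t)$ is under a threshold that decreases with time. With no assumption on the gaps, the minimax regret has a closed form, and one policy attains it up to a constant for all multipliers at once. We also show that for some multipliers, a policy that is not told $\Delta$ cannot match the policies that are.

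## 1. Introduction

Suppose that a shop sets one price each morning and has a reliable forecast of its traffic for the season. The shop must try doubtful prices in order to find the best one, and the loss from a poor price is proportional to that day's traffic. Quiet days are therefore cheap for experiments. They may, however, be scarce, or come after the peak for which the information was needed. The shop has to weigh the cost of each experiment against the traffic still to come.

Tracà, Rudin and Yan (2021) formalized this with a multiplier $G(t)$ on the reward of round $t$. Their main theorem (their Theorem 1) is a finite-time regret bound for the $\varepsilon$-$z$ greedy algorithm. That algorithm is tuned with a lower bound $\Delta$ on the gaps and stops exploring when $G(t)$ reaches a fixed threshold $z$. They prove no lower bound on the regret, and $z$ is chosen by a heuristic or from past data.

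We show that, with $m$ arms and $n$ rounds, the best guarantee available from the same information is

$$
\max_{m\le t\le m/\Delta^2}\sqrt{\frac mt}\sum_{s\le t}G(s)\;+\;\Delta\min_{S\subseteq\{1,\dots,n\}}\Big\{\sum_{t\in S}G(t)+\sum_{t\notin S}G(t)\,e^{-\frac{\Delta^2}{m}|S\cap\{1,\dots,t-1\}|}\Big\},
$$

up to a universal factor in front and a universal rescaling of $\Delta$. No factor $\log m$ or $\log n$ is lost, and $G$ needs no regularity.

We contribute: i. an algorithm and a finite-time regret bound for every multiplier; ii. a matching lower bound for all policies; iii. a single policy that is worst-case optimal, up to a constant, for all multipliers; iv. a proof that the input $\Delta$ cannot be removed in general. Table 1 locates the results.

| Section | Result | Proof |
|---|---|---|
| 3.2 | Lemma 1: the best schedule is a decreasing threshold | Appendix C |
| 3.2 | Theorem 2: regret bound for Algorithm 2 | Appendix A |
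| 3.3 | Theorem 3 (main result): minimax regret | Appendix B |
| 3.3 | Corollaries 4–6: special cases | Appendix C |
| 4 | Theorem 7: cost of an unknown gap | Appendix D |

*Table 1: Guide to the results.*

## 2. Related Work

For $G\equiv1$, logarithmic regret goes back to Lai and Robbins (1985) and Auer et al. (2002), and Audibert and Bubeck (2009) attained the minimax rate $\sqrt{mn}$. A multiplier supported on the last round gives the simple regret of Bubeck et al. (2011), who showed that it conflicts with cumulative regret. Zhong et al. (2023) and Qin and Russo (2024) study this conflict further. Even-Dar et al. (2006) showed that finding a nearly best arm does not require a factor $\log m$. Hou et al. (2026) give asymptotic bounds when a free exploration period precedes an ordinary game, which is the multiplier that jumps once from $0$ to $1$. These works treat particular objectives, often with finer dependence on the instance than we obtain.

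After Tracà et al. (2021), the closest work is that of Wu et al. (2018) on opportunistic bandits, where the multiplier is revealed round by round. Their guarantees concern i.i.d. multipliers, and a square wave with deterministic rewards. For two-valued multipliers, the logarithmic term in their bound is proportional to the low value. Lykouris et al. (2020) consider an unobserved multiplier that scales the mean of the feedback, which is a different statistical problem. Sellke and Valiant (2026) allow nonincreasing weights in a Bayesian problem whose loss counts mistakes. We know of no earlier matching bounds for arbitrary $G$.

Several of our tools are borrowed. Bonuses inversely proportional to the number of pulls, and minima of different bonuses, were used by Simchi-Levi et al. (2022, 2023) to control regret tails. Building a confidence boundary from lines is the stitching method; see Howard et al. (2021). Splitting the regret according to how far the best index falls is standard in the analysis of MOSS (Audibert and Bubeck, 2009). We round rewards to coins as in Agrawal and Goyal (2012), recommend from the empirical distribution of pulls as in Bubeck et al. (2011), and order pulls by running minima of indices as in Weber (1992). Placing exploration at a random position in a block is a familiar device in adversarial bandits. Our lower bound applies a testing inequality in each round, as in Bubeck et al. (2013).

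## 3. An optimal algorithm for regulating greed over time

### 3.1 Problem setup

There are $m\ge2$ arms, $n$ rounds and a known multiplier $G:\{1,\dots,n\}\to[0,\infty)$, extended by zero after $n$. In round $t$ the player chooses an arm $I_t$, observes its unscaled reward $X_{I_t}(t)\in[0,1]$, and earns $G(t)X_{I_t}(t)$. Rewards are independent, and those of arm $j$ have a fixed distribution with mean $\mu_j$. With $\mu_*=\max_j\mu_j$ and $\Delta_j=\mu_*-\mu_j$, the regret is

$$R_n=\sum_{t=1}^nG(t)\Delta_{I_t}.$$

Let $\mathcal E(\Delta)$ be the set of instances whose positive gaps are all at least $\Delta$. In particular, $\mathcal E(0)$ contains every instance. The minimax regret is

$$R^*(\Delta)=\inf_{\text{policies}}\ \sup_{\mathcal E(\Delta)}\mathbb E[R_n],$$

where policies may be randomized and may depend on $G$, $n$ and $\Delta$.

Two deterministic quantities describe $R^*(\Delta)$. Write $W(t)=\sum_{s\le t}G(s)$. The first is

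$$M(\tau)=\max\Big\{\sqrt{m/t}\;W(t):\ t\in\mathbb N,\ m\le t\le\tau\Big\},\qquad m\le\tau\le\infty .$$

A *schedule* is a set $S\subseteq\{1,\dots,n\}$ of rounds set aside for exploration. Given $S$, let $\tilde t$ be the number of its elements smaller than $t$. The second quantity is

$$\Phi(\lambda)=\min_S\Big\{\sum_{t\in S}G(t)+\sum_{t\notin S}G(t)e^{-\lambda\tilde t}\Big\},\qquad\lambda\ge0.$$

A scheduled round is charged in full, and it reduces the charge for every later unscheduled round by the factor $e^{-\lambda}$. The function $\Phi$ is nonincreasing, and

$$\Phi(\lambda)\ge e^{-\lambda t}\,W(t)\qquad\text{for every }t.\tag{1}$$

We write $\asymp$ for equality up to universal constant factors, and we set $m/0=\infty$.

### 3.2 Regulating greed with a decreasing threshold

The schedule that attains $\Phi$ is a threshold rule.

**Lemma 1.** *The minimum defining $\Phi(\lambda)$ is attained by a set $\{t:G(t)\le z_t\}$ with $z_1\ge z_2\ge\dots\ge z_n$. A minimizing schedule can be computed in $O(n^2)$ arithmetic operations.*

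Scheduled rounds are spent on independent *trials*. A trial has a length $N$, a resolution $\eta\in(0,1]$ and a confidence level $L\ge1$. It uses the bonus

$$b(s)=\min_{k=0,1,2,\dots}\Big\{\frac{a_k}{s}+(2^k-1)\eta\Big\},\qquad a_k=\frac{L+k}{2^k\eta}.$$

> **Algorithm 1: Trial$(N,\eta,L)$**
>
> **Initialization:** discard all earlier data, and draw a uniformly random priority order on the arms.
>
> **Repeat $N$ times:**
> 1. Pull the arm with the largest index, breaking ties by priority. An arm $j$ that has been pulled $s$ times has index $U_j(s)=(\text{average of its }s\text{ records})+b(s)$, with $U_j(0)=\infty$.
> 2. On observing the unscaled reward $X$, record $1$ with probability $X$ and $0$ otherwise.
>
> **Output:** the numbers of pulls $T_1,\dots,T_m$.

Fix $\Delta\in[0,1/8]$ and put

$$\rho=\frac{\Delta^2}{48m},\qquad N_i=2^im\quad(i\ge0).$$

Epoch $i$ will consist of $2N_i$ scheduled rounds. It is *early* if $\rho N_i<1$ and *late* otherwise. Its parameters are as follows.

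| Epoch | $\eta_i$ | $L_i$ | Weight $w_i(T)$ |
|---|---|---|---|
| early | $2^{-i/2}$ | $1$ | $T$ |
| late | $\Delta/2$ | $\rho N_i$ | $e^{\eta_i^2T}-1$ |

Let $i_0$ be the first late epoch and let $t_0=2(N_0+\dots+N_{i_0})$. If $\Delta=0$, set $i_0=t_0=\infty$. Otherwise $1\le\rho N_{i_0}<2$, so

$$2/\rho\le t_0<8/\rho.\tag{2}$$

> **Algorithm 2: Scheduled greedy algorithm**
>
> **Input:** $m$, $\Delta$, and a schedule $S$ containing every round $t\le\min(t_0,n)$.
>
> **Initialization:** make arm $1$ the incumbent. Split $S$, in order, into epochs of sizes $2N_0,2N_1,\dots$
>
> **In a round outside $S$:** play the incumbent.
>
> **In the rounds of epoch $i$:**
> 1. At the start, draw $\sigma$ uniformly from $\{0,\dots,N_i-1\}$.
> 2. Run Trial$(N_i,\eta_i,L_i)$ in positions $\sigma+1,\dots,\sigma+N_i$ of the epoch. Play the incumbent in the other positions.
> 3. At the end, draw a new incumbent, choosing arm $j$ with probability proportional to $w_i(T_j)$.

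The random offset $\sigma$ prevents the costly first pulls of a trial from coinciding systematically with a spike of $G$. As in Tracà et al. (2021), the regret splits into an initial phase, rounds in which exploration is allowed, and greedy rounds.

**Theorem 2 (Regret bound of the scheduled greedy algorithm).** *For every multiplier and every instance in $\mathcal E(\Delta)$, Algorithm 2 satisfies*

$$
\begin{aligned}
\mathbb E[R_n]\le{}&4000\,M(t_0)\\
&+\sum_{t>t_0,\ t\in S}G(t)\big(\alpha(\tilde t)+9\Delta e^{-\rho\tilde t}\big)\\
&+\sum_{t>t_0,\ t\notin S}G(t)\,6\Delta e^{-\rho\tilde t},
\end{aligned}
$$

*where*

$$\alpha(x)=40\sum_{j:\Delta_j>0}\frac1{\Delta_j}\Big(\rho+\frac{4\log_2(3\Delta_j/\Delta)}{x}\Big).$$

*Moreover, $\alpha(\tilde t)\le5\Delta$ for $t>t_0$. If $\Delta=0$, both sums are empty.*

The first term pays for traffic that arrives before a gap of size $\Delta$ can be detected. The second shows that a scheduled round costs only $O(\Delta)G(t)$, even when most arms are far worse than the best. The third decays exponentially in the number of scheduled rounds and has no factor $m$ in front.

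### 3.3 The minimax regret

With the best schedule, the bound of Theorem 2 is optimal among all policies in the following sense.

**Theorem 3 (Minimax regret).** *There is a universal constant $C$ such that, for all $m\ge2$, $n\ge1$, $G\ge0$ and $\Delta\in[0,1/8]$,*

$$
\frac1{60}\Big[M\Big(\frac m{64\Delta^2}\Big)+\Delta\,\Phi\Big(\frac{20\Delta^2}m\Big)\Big]\le R^*(\Delta)\le C\Big[M\Big(\frac m{64\Delta^2}\Big)+\Delta\,\Phi\Big(\frac{\Delta^2}{48m}\Big)\Big].
$$

*Algorithm 2 attains the upper bound when $S$ consists of a minimizer for $\Phi(\rho)$ and the rounds up to $t_0$. Its regret on $\mathcal E(\Delta)$ is then at most a universal constant times $R^*(\Delta/31)$.*

The arguments of $\Phi$ on the two sides differ by a constant factor. This matters for some multipliers. For example, if only the last round has positive weight, the regret is exponentially small, and the theorem determines its exponent only up to a constant. In the next two corollaries no rescaling is needed.

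**Corollary 4 (No assumption on the gaps).** *For every $G$ and $n$,*

$$\frac1{60}\max_{t\ge m}\sqrt{\frac mt}\,W(t)\le R^*(0)\le4000\max_{t\ge m}\sqrt{\frac mt}\,W(t).$$

*The upper bound is attained by one policy that depends on neither $G$ nor $n$.*

Thus, without a gap assumption, knowing the multiplier improves the worst case by at most a constant factor. For $G(t)=t^{-1/2}$ and $n\ge m$, the corollary gives $R^*(0)\asymp\sqrt m$. Summation by parts from an $O(\sqrt{mt})$ bound on the ordinary regret at every horizon gives only $O(\sqrt m\log n)$.

**Corollary 5 (Regular multipliers).** *Let $0<\Delta\le1/8$. Suppose that, for some $\kappa\ge1$ and some positive integer $P\le m/\Delta^2$,*

$$\max\{G(2vP+u),\,G((2v+1)P+u)\}\le\kappa\,G(vP+u)\qquad\text{for all integers }v\ge0,\ 1\le u\le P.$$

*Then $R^*(\Delta)$ and the worst-case regret of the algorithm in Theorem 3 both equal $M(m/(64\Delta^2))+\Delta\Phi(\Delta^2/m)$, up to factors depending only on $\kappa$.*

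The condition holds with $\kappa=1$ for every nonincreasing multiplier, and for every periodic multiplier with period at most $m/\Delta^2$, whatever its values. It holds with $\kappa=2^a$ for $G(t)=t^a$, $a\ge0$.

#### 3.3.1 Regret in a two-valued scenario

**Corollary 6.** *Let $G$ equal $g_{\rm low}$ in odd rounds and $g_{\rm high}\ge g_{\rm low}$ in even rounds. If $0<\Delta\le1/8$ and $n\ge2m/\Delta^2$, then*

$$R^*(\Delta)\asymp\frac m\Delta\Big(g_{\rm high}+g_{\rm low}\log\frac{n\Delta^2}m\Big).$$

#### 3.3.2 Comparison with the $\varepsilon$-$z$ greedy algorithm

Theorem 1 of Tracà et al. (2021) uses a constant $k>4/\Delta^2$. After $x\ge mke$ rounds under the threshold, it charges a round above the threshold at least

$$G(t)\sum_{j:\Delta_j>0}\frac4{\Delta_j}\Big(\frac x{mke}\Big)^{-k\Delta_j^2/4}.$$

Consider a long game in the scenario of Corollary 6, with $g_{\rm low}<z\le g_{\rm high}$ and $m-1$ gaps equal to $\Delta$. The rounds with $mke\le x\le mke+m/\Delta^2$ alone contribute order $g_{\rm high}m^2/\Delta^3$ to that bound, for every $k$. Corollary 6 replaces this by the optimal $g_{\rm high}m/\Delta$.

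The logarithmic term in their bound has coefficient $g_{\rm low}k\sum_j\Delta_j$, which can be of order $g_{\rm low}m/\Delta^2$ on $\mathcal E(\Delta)$. In Theorem 2, scheduling the first $\lceil\rho^{-1}\log n\rceil$ odd rounds after $t_0$ gives the coefficient $40g_{\rm low}\sum_{j:\Delta_j>0}\Delta_j^{-1}$. This has the same order as in their UCB-$z$ bound and in Wu et al. (2018).

## 4. When the gap is not known

Both Algorithm 2 and the $\varepsilon$-$z$ greedy algorithm take $\Delta$ as an input. The success of UCB in ordinary bandits suggests that this input could be removed. For general multipliers it cannot, even if arbitrary constant losses are allowed in both the regret and the gap.

**Theorem 7 (Cost of an unknown gap).** *Let $m=2$. For every $K\ge1$ there are $n$, $G$ and $0<\Delta<\Delta'\le1/8$ with the following property. For every policy, there are $\delta\in\{\Delta,\Delta'\}$ and an instance in $\mathcal E(\delta)$ on which*

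$$\mathbb E[R_n]>K\,R^*(\delta/K).$$

In the construction, a long period of moderate traffic is followed by a short free period and then a peak. If the gap is large, the free period suffices, and exploring during the long period is wasteful. If the gap is small, the long period is the only chance to learn it. A policy that has not been told the gap must act on preliminary data, which mislead it too often relative to the size of the peak.

## 5. Conclusions

Up to constants in the regret and in the gap, regulating greed reduces to a deterministic scheduling problem whose solution is a decreasing threshold. Our results are theoretical, and we have not optimized the constants. It remains open to find sharp constants in the exponent, and to describe all trade-offs between gaps that are available when $\Delta$ is unknown.

## Appendix A. Regret bound for the scheduled greedy algorithm

We use two standard facts.

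* **Line crossing.** If $Y\in[0,1]$ has mean $\mu$, then $\mathbb Ee^{\theta(Y-\mu)}\le e^{\theta^2/8}$ for all real $\theta$ (Hoeffding, 1963). Hence, for independent copies $Y_u$ and $a,x>0$, the process $\exp(8x\sum_{u\le s}(\mu-Y_u-x))$ is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P\Big(\exists s:\ \sum_{u\le s}(\mu-Y_u)\ge a+xs\Big)\le e^{-8ax}.\tag{3}$$
* **Harris's inequality** (Harris, 1960). If two events $A,B$ are increasing in a sequence of independent Bernoulli variables, then $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$.

We first analyze one trial. Its records can be realized as $Y_{j,s}=\mathbf 1\{V_{j,s}\le\mu_j\}$, with $V_{j,s}$ independent and uniform on $[0,1]$. This defines $U_j(s)$ for every $s$. Put

$$D_j=\mu_j-\inf_{s\ge1}U_j(s),\qquad D=\min_j(\Delta_j+D_j),$$

and, for a suboptimal arm $j$,

$$\tau_j=\min\{s\ge1:U_j(s)<\mu_j+\Delta_j/2\}.$$

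The variables $D_j$ are independent. Some arm has index at least $\mu_*-D$ throughout the trial, while $U_j(\tau_j)<\mu_*-\Delta_j/2$. Therefore

$$\Delta_j\ge2D\quad\Longrightarrow\quad T_j\le\tau_j.\tag{4}$$

**Proposition 8.** *For all $y>0$, $\mathbb P(D_j>y\eta)\le(1+y)^{-4}$. For $y\ge1$, $\mathbb P(D_j>y\eta)\le2e^{-8L}y^{-4}$.*

*Proof.* Let $F_k$ be the event that $\sum_{u\le s}(\mu_j-Y_{j,u})\le a_k+s(2^k-1+y)\eta$ for all $s$. Then $\{D_j\le y\eta\}=\bigcap_kF_k$. By (3),

$$\mathbb P(F_k^c)\le\exp\big(-8(L+k)(1+v_k)\big),\qquad v_k=(y-1)2^{-k}.$$

Suppose $y\ge1$. Then $v_k\ge0$ and $e^{k+v_k}\ge2^k(1+v_k)\ge y$, so $\mathbb P(F_k^c)\le e^{-8L}e^{-4k}y^{-4}$. Summing over $k$ gives the second claim. It also gives the first for $y\ge1$, since $2e^{-8}y^{-4}\le(2y)^{-4}\le(1+y)^{-4}$.

Suppose $y<1$. Then $\mathbb P(F_0^c)\le e^{-8y}$ and $\sum_{k\ge1}\mathbb P(F_k^c)\le\sum_{k\ge1}e^{-4(1+k)}<0.001$. The events $F_0$ and $\bigcap_{k\ge1}F_k$ are increasing, so Harris's inequality gives

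$$\mathbb P(D_j\le y\eta)\ge0.999(1+e^{-4y})(1-e^{-4y})\ge1-e^{-4y}\ge1-(1+y)^{-4}.\qquad\blacksquare$$

**Proposition 9.** *For every suboptimal arm $j$,*

$$\Delta_j\,\mathbb E\tau_j\le40\,\frac{L+\log_2(1+\Delta_j/\eta)}{\eta+\Delta_j}.$$

*If $\Delta_j\ge2\eta$, then also $\mathbb P(\tau_j>s)\le e^{4L-\eta\Delta_js}$ for all integers $s\ge0$.*

*Proof.* Choose $k$ with $2^k\le1+\Delta_j/(4\eta)<2^{k+1}$. Then $b(s)\le a_k/s+\Delta_j/4$, so the walk $Q_s=\sum_{u\le s}(\mu_j+\Delta_j/4-Y_{j,u})$ satisfies $Q_s\le a_k$ for $s<\tau_j$. Its steps are at most $1$ and have mean $\Delta_j/4$. Optional stopping at $\min(\tau_j,s)$, followed by $s\to\infty$, gives $\Delta_j\mathbb E\tau_j\le4a_k+4$. The first claim follows from

$$2^k\eta\ge\frac{\eta+\Delta_j}8,\qquad k\le\log_2(1+\Delta_j/\eta),\qquad4\le\frac{8L}{\eta+\Delta_j}.$$

For the second claim, use $b(s)\le L/(\eta s)$. If $\tau_j>s$, then $\sum_{u\le s}(Y_{j,u}-\mu_j)\ge s\Delta_j/2-L/\eta$. The exponential Markov inequality with parameter $4\eta$ bounds the probability of this event by $\exp(4L-2\eta\Delta_js+2\eta^2s)\le\exp(4L-\eta\Delta_js)$. $\blacksquare$

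**Proposition 10.** *If $\mu_{j'}\ge\mu_j$, then $\mathbb ET_{j'}\ge\mathbb ET_j$.*

*Proof.* Order the pairs (index, priority) lexicographically. Pairs of different arms are never equal. Let $H_j(s)$ be the smallest pair held by arm $j$ after $0,1,\dots,s$ pulls.

Suppose pull number $s+1$ of arm $j$ is made when another arm $l$ has been pulled at most $u$ times. Then $H_j(s)>H_l(u)$. Indeed, when $j$ was pulled holding the pair $H_j(s)$, it beat the pair then held by $l$, which was at least $H_l(u)$.

Applying this observation in both directions shows that pulls are made in decreasing order of these running minima. Consequently,

$$T_j\ge s+1\iff s+1+\#\{(l,u):l\ne j,\ u\ge0,\ H_l(u)>H_j(s)\}\le N.$$

Now exchange the means of $j$ and $j'$, keeping the uniform variables and the priorities fixed. This can only raise $H_j$ and lower $H_{j'}$, and it leaves the other arms unchanged. So $T_j$ does not decrease. By symmetry of the priorities, its new distribution is the old distribution of $T_{j'}$. $\blacksquare$

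For the trial in epoch $i$, let $\gamma_i=N_i^{-1}\sum_j\Delta_j\mathbb ET_j$ be the mean gap per pull. Let $\zeta_i$ be the mean gap of the incumbent drawn after it. In an early epoch, $\zeta_i=\gamma_i$.

A minimax analysis of each early trial would give $\gamma_i=O(\eta_i)$. The next proposition is stronger: for a fixed instance, the ratios $\gamma_i/\eta_i$ have a bounded sum. This is why $M$ is a maximum over times and not a sum.

**Proposition 11.** *For every instance, $\sum_{i<i_0}\gamma_i/\eta_i\le1320$.*

*Proof.* Number the arms by nonincreasing mean. By Proposition 10, $\mathbb ET_j$ is nonincreasing in $j$ in every trial, so $\mathbb ET_j\le N_i/j$. Let $\psi(x)=\min(x,x^{-1/2})$. For every $x>0$,

$$\sum_{i\ge0}\psi(2^{i/2}x)\le\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}<10.\tag{5}$$

We split each $\gamma_i$ according to whether $\Delta_j\ge2D$.

**First step: Arms with $\Delta_j\ge2D$.** Let $y=\Delta_j/\eta_i>0$ and $y_j=(80j/m)^{2/3}$. We use (4), Proposition 9, the identity $N_i\eta_i^2=m$, and the inequality $1+\log_2x\le2\sqrt x$ for $x\ge1$. They give

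$$\frac{\Delta_j\,\mathbb E[T_j\mathbf 1\{\Delta_j\ge2D\}]}{\eta_iN_i}\le\min\Big\{\frac yj,\ \frac{80}{m\sqrt y}\Big\}=\frac{y_j}j\,\psi\Big(\frac y{y_j}\Big).$$

By (5), the sum over $i$ and $j$ is at most

$$10\,(80/m)^{2/3}\sum_{j\le m}j^{-1/3}\le15\cdot80^{2/3}<280.$$

**Second step: Arms with $\Delta_j<2D$.** For $\ell\ge0$ let

$$A_\ell=\{j:2^{-\ell-1}<\Delta_j\le2^{-\ell}\},\qquad m_\ell=|A_\ell|,\qquad r_\ell=\#\{j:\Delta_j\le2^{-\ell}\}\ge1.$$

The arms of $A_\ell$ are the last $m_\ell$ of the first $r_\ell$ arms. Hence $\sum_{j\in A_\ell}\mathbb ET_j\le N_im_\ell/r_\ell$.

Put $y=2^{-\ell}/\eta_i$ and $r=r_{\ell+3}$. If $\Delta_j<2D$ for some $j\in A_\ell$, then $D>2^{-\ell-2}$. Each of the $r$ arms $l$ with $\Delta_l\le2^{-\ell-3}$ then has $D_l>2^{-\ell-3}$. By independence and Proposition 8, this has probability at most $(1+y/8)^{-4r}\le(1+ry/8)^{-4}$.

Bounding a minimum by a geometric mean, and using $x/(1+x)^2\le\psi(x)$, we obtain

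$$\sum_{j\in A_\ell}\frac{\Delta_j\,\mathbb E[T_j\mathbf 1\{\Delta_j<2D\}]}{\eta_iN_i}\le y\min\Big\{\frac{m_\ell}{r_\ell},\ \Big(1+\frac{ry}8\Big)^{-4}\Big\}\le\frac8r\sqrt{\frac{m_\ell}{r_\ell}}\;\psi\Big(\frac{ry}8\Big).$$

By (5), the sum over $i$ and $\ell$ is at most $80\Sigma$, where

$$\Sigma=\sum_{\ell\ge0}\frac1{r_{\ell+3}}\sqrt{\frac{m_\ell}{r_\ell}}.$$

**Third step: Upper bound for $\Sigma$.** For $B\in\{1,2,4,\dots\}$, consider the indices $\ell$ with $B\le r_{\ell+3}<2B$. If there are any, let $\ell_0$ be the smallest. Those below $\ell_0+3$ contribute at most $3/B$. The others satisfy $\sum m_\ell\le r_{\ell_0+3}<2B$, and $\sqrt{m_\ell/r_\ell}\le m_\ell/\sqrt B$ because $m_\ell$ is an integer and $r_\ell\ge B$. They therefore contribute at most $2/\sqrt B$.

Summing over $B$ gives $\Sigma<13$. The total is at most $280+80\cdot13=1320$. $\blacksquare$

**Proposition 12.** *For an instance in $\mathcal E(\Delta)$ and a late epoch $i$,*

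$$\gamma_i\le\alpha(4N_i)+3\Delta e^{-8\rho N_i},\qquad\zeta_i\le6\Delta e^{-8\rho N_i}.$$

*Proof.* Here $\eta=\Delta/2$ and $L=\rho N_i\ge1$. Every arm with $0<\Delta_j<2D$ has gap at most $Z=2D\,\mathbf 1\{D>\eta\}$. Since $D\le D_l$ for a best arm $l$, Proposition 8 gives

$$\mathbb EZ=2\eta\,\mathbb P(D>\eta)+2\int_\eta^\infty\mathbb P(D>x)\,dx\le\tfrac{16}3\,\eta e^{-8L}\le3\Delta e^{-8L}.$$

These arms contribute at most $\mathbb EZ$ to each of $\gamma_i$ and $\zeta_i$.

The other suboptimal arms have $T_j\le\tau_j$. By Proposition 9 and $1+\Delta_j/\eta\le3\Delta_j/\Delta$, they contribute at most $\alpha(4N_i)$ to $\gamma_i$. This proves the first bound.

For the second, Jensen's inequality gives the deterministic bound

$$\sum_jw_i(T_j)\ge m\big(e^{\eta^2N_i/m}-1\big)=m(e^{12L}-1).$$

Since $\eta^2\le\eta\Delta_j/2\le1/32$, Proposition 9 gives

$$\mathbb E\,w_i(\tau_j)=(e^{\eta^2}-1)\sum_{s\ge0}e^{\eta^2s}\,\mathbb P(\tau_j>s)\le\frac{(e^{\eta^2}-1)e^{4L}}{1-e^{-\eta\Delta_j/2}}\le2e^{4L}\frac\Delta{\Delta_j}.$$

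Thus $\zeta_i\le2\Delta e^{4L}/(e^{12L}-1)+3\Delta e^{-8L}\le6\Delta e^{-8L}$. $\blacksquare$

### Proof of Theorem 2

**First step: The mean gap in a given round.** If the game ends during an epoch, complete that epoch fictitiously. The sequence of arms in the trial and the current incumbent are independent of the offset $\sigma$. Each pull of the trial falls in a given round with probability at most $1/N_i$. With $\zeta_{-1}=1$, it follows that

$$\mathbb E\Delta_{I_t}\le\gamma_i+\zeta_{i-1}\qquad\text{for every round }t\text{ of epoch }i.\tag{6}$$

Epochs $0,\dots,i$ together contain $n_i=2m(2^{i+1}-1)<4N_i$ scheduled rounds.

**Second step: Upper bound for $\alpha$.** Let $\Delta>0$. We have $1+2\log_2(3u)\le5u$ for $u\ge1$. Hence, for $x\ge2/\rho$,

$$\alpha(x)\le40\rho\sum_{j:\Delta_j>0}\frac{1+2\log_2(3\Delta_j/\Delta)}{\Delta_j}\le\frac{200\rho m}\Delta\le5\Delta.$$

By (2), this applies to $x=\tilde t$ when $t>t_0$. It also applies to $x=4N_{i_0}$, so Proposition 12 gives $\gamma_{i_0}\le6\Delta$.

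**Third step: Rounds up to $t_0$.** All these rounds are scheduled, so epoch $i\le i_0$ ends in round $n_i$. By (6), and since $\zeta_i=\gamma_i$ in early epochs, their expected regret is at most

$$W(2m)+\sum_{i<i_0}\gamma_iW(n_{i+1})+\gamma_{i_0}W(t_0).$$

The last term is absent if $\Delta=0$. For $m\le t\le t_0$ we have $W(t)\le\sqrt{t/m}\,M(t_0)$. Also $\sqrt{n_{i+1}/m}\le\sqrt8/\eta_i$ for $i<i_0$, and $\sqrt{t_0/m}\le20/\Delta$ by (2). Proposition 11 now bounds the display by

$$(\sqrt2+1320\sqrt8+120)\,M(t_0)\le4000\,M(t_0).$$

**Fourth step: Rounds after $t_0$.** If $t\in S$ belongs to epoch $i>i_0$, then $\tilde t<4N_i=8N_{i-1}$. Since $\alpha$ is nonincreasing, (6) and Proposition 12 give

$$\mathbb E\Delta_{I_t}\le\alpha(\tilde t)+9\Delta e^{-\rho\tilde t}.$$

If $t\notin S$, let $i\ge i_0$ be the last completed epoch. Then $\tilde t<n_{i+1}<8N_i$, so

$$\mathbb E\Delta_{I_t}=\zeta_i\le6\Delta e^{-\rho\tilde t}.$$

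Multiplying by $G(t)$ and summing completes the proof. $\blacksquare$

## Appendix B. The minimax regret

We prove Theorem 3. We use the Bretagnolle–Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. We also use the divergence decomposition: the divergence between the laws of a bandit history under two instances is the sum of the divergences of the arms, weighted by their expected numbers of pulls under the first instance. See Lattimore and Szepesvári (2020, Theorem 14.2 and Lemma 15.1).

Fix a policy, and let $R$ be the supremum of its expected regret over $\mathcal E(\Delta)$. Fix $\delta>0$ with $\Delta\le\delta\le1/8$.

**First step: A testing bound in each round.** Let $\nu$ be the Bernoulli instance in which arm $1$ has mean $1/2$ and all other arms have mean $1/2-\delta$. For $j\ge2$, obtain $\nu_j$ by raising the mean of arm $j$ to $1/2+\delta$. All these instances lie in $\mathcal E(\Delta)$. Put

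$$p_t=\mathbb P_\nu(I_t\ne1),\qquad x_t=\sum_{s<t}p_s,\qquad q_t=\frac1{m-1}\sum_{j\ge2}\mathbb P_{\nu_j}(I_t=1).$$

Then $\delta\sum_tG(t)p_t\le R$ and $\delta\sum_tG(t)q_t\le R$.

The divergence between the two versions of arm $j$ is

$$2\delta\log\frac{1+2\delta}{1-2\delta}\le\frac{8\delta^2}{1-4\delta^2}\le9\delta^2.$$

Under $\nu$, the expected numbers of pulls of arms $2,\dots,m$ before round $t$ sum to $x_t$. Apply the Bretagnolle–Huber inequality to $\{I_t\ne1\}$, average over $j$, and use Jensen's inequality and $m-1\ge m/2$. This gives

$$p_t+q_t\ge\tfrac12e^{-18\delta^2x_t/m}.\tag{7}$$

**Second step: From the policy to a schedule.** Let $\lambda=20\delta^2/m$. Since $\lambda\le1/5$, we have $1-e^{-\lambda}\ge0.9\lambda=18\delta^2/m$. Form a random schedule by including each round $t$ independently with probability $p_t$. By (7),

$$\mathbb Ee^{-\lambda\tilde t}=\prod_{s<t}\big(1-p_s(1-e^{-\lambda})\big)\le e^{-18\delta^2x_t/m}\le2(p_t+q_t).$$

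The minimum over schedules is at most the mean cost of this random one. Therefore

$$\delta\,\Phi(20\delta^2/m)\le\delta\sum_tG(t)(3p_t+2q_t)\le5R.\tag{8}$$

**Third step: The lower bound.** For an integer $t$ with $m\le t\le m/(64\Delta^2)$, take $\delta=\frac18\sqrt{m/t}\in[\Delta,1/8]$. By (1) and (8),

$$\sqrt{m/t}\;W(t)\le40e^{5/16}R\le55R.$$

Thus $M(m/(64\Delta^2))\le55R$. Also $\Delta\Phi(20\Delta^2/m)\le5R$, by (8) if $\Delta>0$ and trivially if $\Delta=0$. Adding the two inequalities proves the lower bound.

**Fourth step: The upper bound.** For $\Delta=0$ this is Theorem 2. Let $\Delta>0$. Adding the rounds up to $t_0$ to a minimizing schedule can only increase the counts $\tilde t$. So the two sums in Theorem 2 total at most $14\Delta\Phi(\rho)$.

For $t>m/(64\Delta^2)$ we have $\sqrt{m/t}<8\Delta$. Using (1) and (2),

$$M(t_0)\le M\Big(\frac m{64\Delta^2}\Big)+8\Delta W(t_0)\le M\Big(\frac m{64\Delta^2}\Big)+8e^8\Delta\Phi(\rho).$$

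This proves the upper bound. The last assertion of the theorem follows from the lower bound at $\Delta/31$, because $20/31^2<1/48$, $M$ is nondecreasing and $\Phi$ is nonincreasing. $\blacksquare$

## Appendix C. The optimal schedule and the special cases

**Proof of Lemma 1.** Among the minimizing schedules, choose one whose elements have the smallest sum. Suppose that $s<t$, $s\notin S$, $t\in S$ and $G(s)\le G(t)$. Replace $t$ by $s$, and put $y=e^{-\lambda\tilde s}\le1$. The cost of these two rounds changes from $yG(s)+G(t)$ to at most $G(s)+yG(t)$, which is no larger. No other round has its count reduced. This contradicts the choice of $S$.

Hence $S=\{s:G(s)\le z_s\}$, where $z_s=\max\{G(t):t\in S,\ t\ge s\}$ and the maximum of the empty set is $-1$. These thresholds are nonincreasing. Dynamic programming over the $O(n^2)$ pairs $(t,\tilde t)$ finds a minimizer. $\blacksquare$

**Proof of Corollary 4.** Take $\Delta=0$ in Theorems 2 and 3. Every round is then scheduled and every epoch is early, so the algorithm uses neither $G$ nor $n$. $\blacksquare$

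**Proof of Corollary 5.** Call $vP+u$ the parent of the rounds $2vP+u$ and $(2v+1)P+u$. Given a schedule $S$, let $S'$ consist of the rounds up to $n$ whose parent is in $S$.

Let $c$ be the number of elements of $S$ up to $vP$, and let $d<P$ be the number strictly between $vP$ and $vP+u$. The parent has count $c+d$ under $S$. Each child has count at least $2c+d\ge2(c+d)-P$ under $S'$. Consequently,

$$\Phi(\lambda/2)\le2\kappa\,e^{\lambda P/2}\,\Phi(\lambda).$$

Apply this ten times, starting from $\lambda=20\Delta^2/m$. Since $20/2^{10}<1/48$ and $P\le m/\Delta^2$,

$$\Phi\big(\Delta^2/(48m)\big)\le(2\kappa)^{10}e^{20}\,\Phi(20\Delta^2/m).$$

The value $\Phi(\Delta^2/m)$ lies between these two values of $\Phi$, so Theorem 3 gives the claim. $\blacksquare$

**Proof of Corollary 6.** Corollary 5 applies with $P=2$ and $\kappa=1$, and $M(m/(64\Delta^2))\le g_{\rm high}m/\Delta$. It remains to estimate $\Phi(\lambda)$ for $\lambda=\Delta^2/m\le1/128$.

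Schedule the first $\lceil\lambda^{-1}\log(\lambda n)\rceil$ odd rounds, or all of them if there are fewer. An unscheduled round either has $e^{-\lambda\tilde t}\le1/(\lambda n)$, or is even and has $\tilde t=t/2$. Thus

$$\Phi(\lambda)\le g_{\rm low}\lceil\lambda^{-1}\log(\lambda n)\rceil+2g_{\rm high}/\lambda.$$

Conversely, every schedule costs at least $\frac12g_{\rm low}(|S|+ne^{-\lambda|S|})\ge g_{\rm low}\log(\lambda n)/(2\lambda)$. Finally, (1) with $t=\lfloor1/\lambda\rfloor$ gives $\Phi(\lambda)\ge g_{\rm high}/(3e\lambda)$. $\blacksquare$

## Appendix D. The cost of an unknown gap

We prove Theorem 7. We may assume that $K$ is an integer.

**First step: The multiplier.** For a large integer $h$, set

$$\Delta'=\tfrac18,\qquad v=256K^2h,\qquad\Delta=\frac1{8v},\qquad u=3h(K/\Delta)^2.$$

For fixed $K$, $u=O(h^3)$. The game consists of four consecutive periods.

| Period | Number of rounds | $G$ |
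|---|---|---|
| 1 | $2h$ | $0$ |
| 2 | $2u$ | $1$ |
| 3 | $2v$ | $0$ |
| 4 | $1$ | $e^{3h}$ |

**Second step: Policies that know the gap.** Suppose two arms with gap at least $\delta$ are each pulled $s$ times. By Hoeffding's inequality, the empirically better arm is suboptimal with probability at most $e^{-s\delta^2}$.

For the gap $\Delta'/K$, alternate between the arms in periods 1 and 3, and play the respective winners in periods 2 and 4. For the gap $\Delta/K$, alternate in period 2 and play its winner in period 4. These policies show that

$$R^*(\Delta'/K)\le2u\,e^{-h/(64K^2)}+e^{-h},\qquad R^*(\Delta/K)\le2u+1.\tag{9}$$

**Third step: An arbitrary policy.** Let arm 1 be Bernoulli with mean $1/2$. Let arm 2 be Bernoulli with mean $3/8$ under $\nu_0$, and with mean $1/2\pm\Delta$ under $\nu_\pm$. Then $\nu_0\in\mathcal E(\Delta')$ and $\nu_\pm\in\mathcal E(\Delta)$.

Suppose the expected regret under $\nu_0$ is less than $1/16$. The expected number of pulls of arm 2 in period 2 is then less than $1/2$. So the event $F$ that there is no such pull has $\mathbb P_0(F)\ge1/2$.

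Define $\Omega_t=\sum_x\min\{\mathbb P_+(x),\mathbb P_-(x)\}$, where $x$ ranges over the histories of actions and rewards in the first $t$ rounds. A history of the first two periods that lies in $F$ contains at most $2h$ pulls of arm 2. Each of their outcomes is at least half as likely under $\nu_\pm$ as under $\nu_0$. Hence $\Omega_{2h+2u}\ge4^{-h}/2$.

Given a history, the next action has the same distribution under $\nu_+$ and $\nu_-$, and the two reward distributions have common mass at least $1-2\Delta$. Thus $\Omega_{t+1}\ge(1-2\Delta)\Omega_t$. Since $(1-2\Delta)^{2v}\ge1-4v\Delta=1/2$,

$$\mathbb P_+(I_n=1)+\mathbb P_-(I_n=2)\ge\Omega_{n-1}\ge4^{-h}/4.$$

On one of $\nu_+$ and $\nu_-$, the expected regret is therefore at least $\Delta e^{3h}4^{-h}/8\ge\Delta e^h/8$.

**Fourth step: Conclusion.** Every policy has expected regret at least $1/16$ on an instance in $\mathcal E(\Delta')$, or at least $\Delta e^h/8$ on an instance in $\mathcal E(\Delta)$. For $h$ large enough in terms of $K$, these quantities exceed $K$ times the respective bounds in (9). $\blacksquare$

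The margin in the last step does not depend on the policy. The theorem therefore remains true if the zeros of $G$ are replaced by a small enough positive number.
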